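# A sharp worst-case time step for combining Monte Carlo and tensor-train sketching on reversible Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how short a time step can be guaranteed to work in the method of Chen, Khoo and Yu, which alternates Monte Carlo evolution with tensor-train sketching. We consider continuous-time reversible chains on $[n]^d$ with spectral gap $\gamma$ and a low-rank equilibrium $\phi^\star$ whose sketches are uniformly nondegenerate. As $d\to\infty$, the worst-case threshold is
$$\delta t=\Big(\frac14+o(1)\Big)\,\gamma^{-1}\log\frac1{\min\phi^\star}.$$
Above it, the method converges with polynomially many samples. Below it, we construct a chain with nonlocal jumps and an exactly rank-two equilibrium on which the iterates, from suitable initial data, are trapped almost maximally far from $\phi^\star$. The trap applies to every stable low-rank estimator based on marginals of a fixed order. We also give single-spin Metropolis examples in which the exact equilibrium is unstable for every differentiable estimator of this kind that reproduces nearby low-rank densities. The smallest has four spins.

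## 1. Introduction

Fokker–Planck equations for many-particle systems are too large to be solved on a grid. A matrix product state, or tensor train (MPS/TT) [14], can store a solution at a cost linear in the dimension $d$, but applying the evolution operator to it may be expensive. Chen, Khoo and Yu [6] avoid this operation. They sample the current MPS/TT, move the samples for a time $\delta t$, and fit a new MPS/TT to low-order marginals of the result using the sketching method of [8].

Their convergence theorem concerns a Markov chain on $[n]^d$ with equilibrium $\phi^\star$ and spectral gap $\gamma$. Under an identifiability hypothesis on every iterate, it gives a sampling error that grows only logarithmically with the number of steps. It also requires
$$\gamma\,\delta t>\log\kappa,\qquad \kappa=\max\phi^\star/\min\phi^\star. \tag{1.1}$$
For a typical Gibbs density, $\log\kappa$ is proportional to $d$, whereas the method is designed for short steps. It is natural to hope that (1.1) is an artifact of the proof, at least when $\phi^\star$ is exactly of low rank.

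We show that a restriction of this type is necessary, and we find its sharp constant. Throughout, chains are reversible and run in continuous time, and $\mathcal H=\log(1/\min\phi^\star)$. There are three results.

1. **A sufficient step (Theorem 1).** Suppose that $\phi^\star$ is sufficiently close to an MPS/TT whose sketches have their relevant singular values bounded below. Then $\gamma\delta t\ge(\frac14+o(1))\mathcal H$ gives convergence in $\ell^1$, up to bias and sampling errors, with polynomially many samples. No hypothesis on the iterates is needed. When $\log\kappa\gg d\log n$, this replaces $\kappa$ in (1.1) by $\kappa^{1/4+o(1)}$.

2. **The constant $\frac14$ is optimal (Theorem 2).** For every cluster size and every small $\eta>0$, we construct a chain with nonlocal jumps whose equilibrium has rank two and uniformly nondegenerate sketches. For all steps with $1/d\le\gamma\delta t\le(\frac14-\eta)\mathcal H$, suitable initial data remain trapped at $\ell^1$ distance at least $1.99$ from $\phi^\star$. This holds for every estimator that is stable in the sense of Definition 2.

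3. **Standard local dynamics can fail too (Theorem 3).** For every cluster size $c$ and every $\tau_0$, there is a single-spin Metropolis dynamics, with an equilibrium of rank $c+1$, for which the method is unstable at all steps $\delta t\le\tau_0$. Started at the exact equilibrium with $N$ samples per step, it leaves a neighborhood independent of $N$ within $O(\log N)$ steps, with probability tending to one. This holds for every estimator that is regular in the sense of Definition 2.

At the threshold, a single Monte Carlo step already equilibrates the chain. In the worst case, therefore, the iteration cannot safely be interrupted for refitting before the chain has mixed.

Earlier analyses of sketching do not address this feedback. The results of [8] concern one estimate from independent data. Tang and Ying [18] avoid error accumulation by never resampling from the fitted tensor. Yu, Zhang and Khoo [20] use the fitted tensor as a trial wavefunction and analyze the Monte Carlo step. To our knowledge, no lower bound on the time step of the method of [6] was known.

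Related phenomena are familiar in other fields. Boyen and Koller [5] control repeated projections by contraction, as we do in Theorem 1. Divergence of a contraction composed with a mismatched projection is known in reinforcement learning [1, 19]. Moment closures can have unphysical behavior [16], and the closure in our third result is of the quadrature type [12]. Sampling errors also accumulate when generative models are retrained on their own output [2, 17]. Our contribution is the sharp threshold, together with examples that have an exactly representable equilibrium and defeat a whole class of estimators at once.

Section 2 fixes notation, and Section 3 describes the algorithm and the class of estimators. Section 4 contains the two constructions. The theorems are proved in Section 5, the four-spin example is computed in Section 6, and Section 7 concludes.

## 2. Background and Preliminaries

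### 2.1. Tensors, marginals and Markov chains

A tensor is a function $u:[n]^d\to\mathbb R$, and a density is a nonnegative tensor of sum one. The MPS/TT ranks of $u$ are the ranks $r_k$ of its unfolding matrices $u^{\langle k\rangle}=u(x_{1:k};x_{k+1:d})$. We write $u_I$ for the marginal on $I\subseteq[d]$ and put
$$\|u\|_{(m)}=\max_{|I|\le m}\|u_I\|_1\le\|u\|_1 .$$

The generator $\mathcal L$ acts on densities, and $P_s=e^{s\mathcal L}$. It is always irreducible and reversible with respect to $\phi^\star$. Its Dirichlet form satisfies $\mathcal E(f,f)\ge\gamma\operatorname{Var}_{\phi^\star}f$. We note that
$$\max\{\log\kappa,\ d\log n\}\le\mathcal H\le\log\kappa+d\log n .$$

### 2.2. Tensor-network sketching

Fix a cluster size $c\ge1$, put $m=2c+1$, and assume $d\ge m$. The rows of the left sketch $S_k$ are the indicators of the events $\{x_I=y\}$ with $I\subseteq\{1,\dots,k\}$ and $|I|=\min(c,k)$. The right sketch $T_k$ is defined in the same way on $\{k+1,\dots,d\}$, and $S_0=T_d=1$. Set
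$$A_k[u]=S_ku^{\langle k\rangle}T_k^\top,\qquad B_k[u](x_k)=S_{k-1}\,u(\cdot,x_k,\cdot)\,T_k^\top .$$
Let $A_k^+$ be the pseudoinverse of the truncated singular value decomposition of $A_k[\mu]$. Up to a shift of indices, the cluster basis estimator of [6] is
$$R_{\rm sk}(\mu)(x)=B_1[\mu](x_1)\,A_1^+\,B_2[\mu](x_2)\cdots A_{d-1}^+\,B_d[\mu](x_d). \tag{2.1}$$
Any complete orthonormal single-site basis gives the same estimator.

**Definition 1.** Let $0<\sigma\le1$. A density $v$ with ranks $(r_k)$ is *$\sigma$-conditioned* if $\sigma_{r_k}(A_k[v])\ge\sigma$ for all $k$, where $\sigma_j$ denotes the $j$-th singular value.

To check this condition, let $M$ be a marginal of $v$ on at most $c$ sites on each side of the cut $k$, arranged as a matrix. It is obtained from a block of $A_k[v]$ by summing out at most $c$ variables on each side. Hence
$$\sigma_j(A_k[v])\ge n^{-c}\sigma_j(M). \tag{2.2}$$
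The empty marginal gives $\sigma_1(A_k[v])\ge n^{-c}$, which covers all cuts of rank one.

**Remark 1.** The identifiability hypothesis in [6] includes $\|A_k^\dagger\|_2\|A_k\|_2\le1$. For a positive density, $A_kA_k^\top$ has positive entries and therefore a simple top eigenvalue. With a complete basis, that hypothesis thus forces $A_k$ to have rank one. We use Definition 1 in its place. Our examples limit the extensions of the theorem of [6]; they do not satisfy its literal hypothesis.

## 3. Framework

An estimated tensor $u$ may have negative entries. We assume that samples are drawn from a density $\bar u$ satisfying
$$\bar u\le|\tilde u|,\qquad \tilde u=u\Big/\sum_xu(x), \tag{3.1}$$
whenever the sum is positive. This covers normalizing $|u|$, normalizing the positive part of $u$, and conditional sampling with negative conditionals set to zero.

> **Algorithm 1** ([6], with a general estimator $R$). Given $u_t$:
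> 1. Draw $N$ independent samples from $\bar u_t$ and evolve them independently for time $\delta t$. Their common law is $\phi_{t+1}=P_{\delta t}\bar u_t$. Let $\hat\phi_{t+1}$ be their empirical distribution.
> 2. Set $u_{t+1}=R(\hat\phi_{t+1})$.

If $v$ is a density and $\|u-v\|_1=\epsilon\le\frac12$, then $\|\tilde u-u\|_1\le\epsilon(1+\epsilon)/(1-\epsilon)\le3\epsilon$. Consequently
$$\|\tilde u-v\|_1\le4\epsilon,\qquad \|\bar u-v\|_1=2\sum_x(\bar u-v)_+\le8\epsilon. \tag{3.2}$$
The last bound is trivially true for $\epsilon>\frac12$ as well.

### 3.1. Estimators based on marginals

**Definition 2.** An *estimator of order $m$* is a map $R$ from densities to tensors such that $R(\mu)$ depends only on the marginals of $\mu$ of order at most $m$.

- For $\Lambda\ge1$, it is *$\Lambda$-stable* at a density $v$ if, whenever $\|\mu-v\|_{(m)}\le1/\Lambda$, the ranks of $R(\mu)$ are at most those of $v$ and $\|R(\mu)-v\|_1\le\Lambda\|\mu-v\|_{(m)}$.
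- It is *regular* at a positive density $v$ if it is differentiable at $v$, and $R(v')=v'$ for all densities $v'$ near $v$ whose ranks are at most those of $v$.

Sketching has both properties. The $\ell^1$ argument below is in the spirit of the analysis of spectral learning by Hsu, Kakade and Zhang [9].

**Lemma 1.** *Let $v$ be $\sigma$-conditioned. In (2.1), truncate either at the ranks of $v$ or at the singular value threshold $\sigma/2$. Then $R_{\rm sk}$ is $\Lambda$-stable at $v$ with*
$$\Lambda=4\sqrt n\,d\,G^4,\qquad G=2d^c/\sigma .$$
*If $v$ is positive, $R_{\rm sk}$ is also regular at $v$.*

*Proof.* Let $\epsilon=\|\mu-v\|_{(m)}\le1/\Lambda$. Each sketch consists of at most $d^{2c}$ marginals, so
$$\|A_k[\mu-v]\|_2\le d^c\epsilon\le\sigma/4,\qquad \sum_{x_k}\|B_k[\mu-v](x_k)\|_2\le\sqrt n\,d^c\epsilon .$$
Both truncation rules therefore select the rank $r_k$.

Let $U_k,V_k$ contain the retained singular vectors of $A_k[\mu]$, and put $S_k'=U_k^\top S_k$ and $T_k'=V_k^\top T_k$. Write $a_k,b_k$ and $\hat a_k,\hat b_k$ for the sketches of $v$ and $\mu$ formed with $S_k',T_k'$, and set $a_0=\hat a_0=1$. Then $\|a_k^{-1}\|_2,\|\hat a_k^{-1}\|_2\le2/\sigma$. With $g_k=a_{k-1}^{-1}b_k$ and $\hat g_k=\hat a_{k-1}^{-1}\hat b_k$, we have $R_{\rm sk}(\mu)=\hat g_1\cdots\hat g_d$.

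Since $v^{\langle k\rangle}$ and $a_k$ both have rank $r_k$,
$$v^{\langle k\rangle}=v^{\langle k\rangle}T_k'^\top a_k^{-1}S_k'v^{\langle k\rangle}.$$
Induction on $j$ gives
$$g_i(x_i)\cdots g_j(x_j)=a_{i-1}^{-1}S_{i-1}'\,v(\cdot,x_{i:j},\cdot)\,T_j'^\top .$$
In particular $g_1\cdots g_d=v$. The columns of $S_k'$ and $T_k'$ have Euclidean norm at most $d^{c/2}$, so $\sum_{x_{i:j}}\|g_i\cdots g_j\|_2\le G$ for all $i\le j$.

From $\hat g_k-g_k=\hat a_{k-1}^{-1}[(\hat b_k-b_k)-(\hat a_{k-1}-a_{k-1})g_k]$ we obtain
$$\sum_{x_k}\|\hat g_k-g_k\|_2\le G\epsilon(\sqrt n+G)\le\Delta:=2\sqrt n\,G^2\epsilon .$$
Expand $\prod_k(g_k+(\hat g_k-g_k))$. A term with $s$ differences contains at most $s+1$ uninterrupted products of the $g_k$. As $dG\Delta\le1$,
$$\|R_{\rm sk}(\mu)-v\|_1\le\sum_{s\ge1}\binom ds\Delta^sG^{s+1}\le2dG^2\Delta=\Lambda\epsilon .$$

Near $v$, the retained singular values are separated from the others, so $R_{\rm sk}$ is smooth there. The identity $g_1\cdots g_d=v$, applied with $v'$ in place of both $v$ and $\mu$, gives $R_{\rm sk}(v')=v'$. ∎

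### 3.2. Sampling error

Fix a number of steps $T$ and a failure probability $\xi$. Apply Hoeffding's inequality, conditionally on the past, to each of the at most $d^m2^{n^m}$ events that depend on $m$ sites. With probability at least $1-\xi$,
$$\|\hat\phi_t-\phi_t\|_{(m)}\le\epsilon_2:=\sqrt{\frac{2\big(n^m+\log(d^mT/\xi)\big)}N}\qquad\text{for all }1\le t\le T. \tag{3.3}$$

## 4. Constructions

### 4.1. A relaxation that the marginals do not see

We construct a chain that travels toward equilibrium along a long sequence of distributions, all with the same low-order marginals as the starting density $w$. Each refitting then returns the algorithm to $w$.

The ingredients are standard. Parity has a low-rank representation, as used in [13]. Distributions with equal low-order marginals and different parities are studied in [4]. The biased walk on a path is the usual example whose mixing time greatly exceeds its relaxation time [10]. The difficulty is to combine them with reversibility and with an equilibrium that the sketches determine exactly.

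Put $\ell=2m+1$ and $\rho=1/(2\ell)$. A *block* consists of signal spins $x\in\{\pm1\}^\ell$ followed by auxiliary spins $y$. Under the reference density $Q$, all spins are independent, the signal spins have mean $\rho$, and the auxiliary spins have mean zero. Let $\chi=x_1\cdots x_\ell$ and $V=\{\chi=-1\}$.

**Lemma 2.** *With a number of auxiliary spins depending only on $m$, there is a set $D\subseteq V^c$ such that $\alpha:=Q(D)\in(0,\frac18]$ and $Q(\cdot\mid D)$ has the same marginals of order $m$ as $Q(\cdot\mid V)$.*

*Proof.* Write $\chi_I=\prod_{i\in I}x_i$. For $|I|\le m$,
$$c_I:=\mathbb E_Q[\chi_I\mid V]=\frac{\rho^{|I|}-\rho^{\ell-|I|}}{1-\rho^\ell}\in[0,\rho^{|I|}].$$
Define
$$\nu(x)=2^{-\ell}(1+\chi)\sum_{|I|\le m}c_I\chi_I .$$
This is nonnegative because $c_\emptyset=1$ and $(1+\rho)^\ell-1<1$. Each $\chi\chi_I$ has degree greater than $m$. So $\nu$ is a density on $\{\chi=1\}$ with $\mathbb E_\nu\chi_I=c_I$ for $|I|\le m$.

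The ratios $\nu(x)/Q(x)$ are rational. Choose a positive integer $M_0$ that makes all $k(x)=M_0\nu(x)/Q(x)$ integers, and then $s$ with $2^s\ge\max\{8M_0,\max_xk(x)\}$. Take $s$ groups of $m+1$ auxiliary spins. Let $H(y)\in\{0,\dots,2^s-1\}$ have the parities of these groups as its binary digits. Then $H$ is uniform and independent of any $m$ auxiliary spins.

Put $D=\{(x,y):H(y)<k(x)\}$, so that $Q(D)=M_02^{-s}$. Given $D$, the signal has law $\nu$, and any $m$ auxiliary spins are uniform and independent of it. ∎

For $J\ge0$, put $t_J=e^{-J}\alpha/Q(V)\le\frac12$ and define the block density
$$\pi_J\propto Q\,(1_{V^c}+t_J1_V).$$
The normalizing constant lies in $[\frac12,1]$. With $C_0=-\log(\alpha\min Q)$, we have
$$\pi_J(V)=e^{-J}\pi_J(D),\qquad \alpha\le\pi_J(D)\le\tfrac14,\qquad \min\pi_J\ge e^{-J-C_0}. \tag{4.1}$$

Fix $\eta\in(0,\frac14)$ and a positive integer $k_0$ with $\eta^22^{k_0}\ge4C_0$. Take $K$ blocks, where $K$ is large, so that $d$ is proportional to $K$. Set
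$$j_b=2^{\min(b-1,k_0)},\qquad L=\sum_{b=1}^Kj_b,\qquad \phi^\star=\bigotimes_{b=1}^K\pi_{\eta j_b},\qquad w=Q(\cdot\mid V)^{\otimes K}.$$
In this subsection, implied constants depend only on $c$ and $\eta$. In particular $L=\Theta(d)$.

**Lemma 3.** *The densities $\phi^\star$ and $w$ have the same ranks, all at most two. Both are $\sigma$-conditioned for some $\sigma>0$ depending only on $c$. For $K\ge2k_0$,*
$$\eta L\le\log\kappa\le\mathcal H\le(1+\eta/2)\,\eta L. \tag{4.2}$$

*Proof.* Every block factor of either density is proportional to $Q(1+a\chi)$ with $\frac13\le|a|\le1$. This is a sum of two product tensors. The rank is thus at most two between signal spins of one block, and it is one at every other cut.

The marginal matrix of two adjacent signal spins has norm at most one and determinant
$$\frac14\operatorname{Cov}(x_k,x_{k+1})=\frac{a\rho^{\ell-2}(1-\rho^2)^2}{4(1+a\rho^\ell)^2}.$$
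Its second singular value is bounded below in terms of $c$, and (2.2) gives the claims on ranks and conditioning.

Since $|V|=|V^c|$ and $\pi_J(V)\le e^{-J}\pi_J(V^c)$, we have $\max\pi_J/\min\pi_J\ge e^J$. This gives $\log\kappa\ge\eta L$. Finally, $L\ge2^{k_0}K/2\ge2C_0K/\eta^2$, so (4.1) gives $\mathcal H\le\eta L+C_0K\le(1+\eta/2)\eta L$. ∎

We next define the dynamics. Every integer $0\le j\le L$ is a sum $\sum_{b\in I_j}j_b$ for some $I_j\subseteq[K]$. Fix one such set for each $j$. Let $E_j$ be the event that the blocks in $I_j$ lie in $V$ and all other blocks lie in $D$. These events are disjoint. With $q=e^{-\eta}$, (4.1) and Lemma 2 give
$$\phi^\star(E_j)=q^j\phi^\star(E_0),\qquad \|\phi^\star(\cdot\mid E_j)-w\|_{(m)}=0. \tag{4.3}$$

Let $U$ be the event that at most one block lies outside $V$, and let $M=\lceil(1-\eta/2)L\rceil$. For large $K$, the event $U$ is disjoint from $E_0,\dots,E_M$. We partition the state space into
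$$C_j=E_j\quad(0\le j\le M),\qquad C_{M+1}=U,\qquad C_{-1}=\text{the remaining states},$$
and write $p_j=\phi^\star(C_j)$. By (4.1), $\phi^\star(U)\le\phi^\star(E_L)(1+Ke^{\eta2^{k_0}}/\alpha)$ and $p_0\le4^{-K}$. Hence, for large $K$,
$$p_{M+1}/p_M=e^{-\Omega(d)},\qquad p_j\le q\,p_{j-1}\quad(0\le j\le M+1). \tag{4.4}$$

A state in $C_i$ jumps to a state $x'\in C_j$ at rate $\Gamma(i,j)\phi^\star(x')/p_j$. The nonzero values of $\Gamma$ are
$$\Gamma(j,j-1)=1\quad(0\le j\le M),\qquad \Gamma(M+1,M)=d^2,$$
$$\Gamma(j-1,j)=\Gamma(j,j-1)\,p_j/p_{j-1},\qquad \Gamma(j,j)=1 .$$
This chain is irreducible and reversible with respect to $\phi^\star$.

**Lemma 4.** *There is $\beta>0$ such that, for large $d$, every density $u$ and every step with $1/d\le\gamma\delta t\le(\frac14-\eta)\mathcal H$ satisfy*
$$\|P_{\delta t}u-w\|_{(m)}\le2u(U^c)+2e^{-3\beta d}.$$

*Proof.* We first bound the gap. A function of mean zero supported in $C_i$ is an eigenfunction with decay rate $\sum_j\Gamma(i,j)\ge1$. For $i=0$ this rate is at most $3$.

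The orthogonal complement of these functions consists of functions $f$ with a constant value $f_j$ on each $C_j$. For such $f$, (4.4) gives
$$\sqrt{p_j}\,|f_j-f_{-1}|\le\sum_{i=0}^jq^{(j-i)/2}\sqrt{p_i}\,|f_i-f_{i-1}| .$$
By Young's convolution inequality,
$$\operatorname{Var}_{\phi^\star}f\le(1-\sqrt q)^{-2}\sum_{i\ge0}p_i(f_i-f_{i-1})^2\le(1-\sqrt q)^{-2}\mathcal E(f,f).$$
Therefore $\frac14\eta^2e^{-\eta/2}\le(1-\sqrt q)^2\le\gamma\le3$. Together with (4.2), this yields
$$\frac1{3d}\le\delta t\le(1-4\eta)(1+\eta/2)e^{\eta/2}\,\frac L\eta. \tag{4.5}$$

Now start the chain at any state of $U$. Its class index $Y_s$ is a birth–death chain with rates $\Gamma$. The forward equation for the top class gives
$$\Pr(Y_{\delta t}=M+1)\le e^{-d^2\delta t}+p_{M+1}/p_M=e^{-\Omega(d)}.$$

For the bottom class, use $f(j)=e^{-\eta^2\min(j,M)}$. At $0\le j<M$, the generator of $Y$ multiplies $f$ by
$$\vartheta=(e^{\eta^2}-1)(1-qe^{-\eta^2})\le\eta^3(1+\eta)e^{\eta^2}.$$
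Applied to $f$, the generator is at most $e^{-\eta^2M}$ at $j=M$, zero at $j=M+1$, and negative at $j=-1$. Gronwall's inequality gives
$$\Pr(Y_{\delta t}=-1)\le\mathbb Ef(Y_{\delta t})\le(1+\delta t)\,e^{\vartheta\delta t-\eta^2M}.$$
By (4.5), $\vartheta\delta t\le\eta^2Le^{\eta^2-2\eta}\le\eta^2(1-\eta)L$. The probability is thus at most $(1+\delta t)e^{-\eta^3L/2}=e^{-\Omega(d)}$.

All jump rates depend on the departure state only through its class. So, given $Y_{\delta t}=j\in\{0,\dots,M\}$, the state has law $\phi^\star(\cdot\mid C_j)$. By (4.3), the claim holds for point masses in $U$. Averaging over $u$ proves it in general. ∎

### 4.2. Single-spin dynamics

On $\{0,1\}^d$, let each spin flip $x\to x'$ occur at rate $\psi(\phi^\star(x')/\phi^\star(x))$.

**Assumption 1.** The function $\psi$ is positive, satisfies $\psi(s)=s\psi(1/s)$, and is smooth on $(1,\infty)$. The function $\lambda(s)=\psi(s)+\psi(1/s)$ is not constant on $(1,\infty)$.

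This includes the Metropolis rule $\psi(s)=\min(1,s)$ and the square-root rule $\psi(s)=\sqrt s$. It excludes the heat-bath rule.

Put $r=c+1$ and $d_0=2r=m+1$. Let $\mathcal X$ be the space of exchangeable tensors on $\{0,1\}^{d_0}$. We write its elements as $(u_0,\dots,u_{d_0})$, where $u_k$ is the value at any one configuration with $k$ ones. Let $\mathcal X_0$ be the subspace of tensors of total mass zero, which has dimension $d_0$. Put $e(y)=(1,y)^{\otimes d_0}$. All marginals of order $m$ of the parity tensor $\chi=e(-1)$ vanish.

We consider equilibria of the form
$$\phi^\star=\pi\otimes(\tfrac12,\tfrac12)^{\otimes(d-d_0)},\qquad \pi\propto\sum_{j=1}^r\alpha_je(z_j)>0, \tag{4.6}$$
with nonzero $\alpha_j$ and distinct real $z_j\ne-1$. The last $d-d_0$ spins evolve independently of the others. Tensoring with their uniform density identifies $\mathcal X$ with an invariant subspace of $\mathcal L$. Define
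$$\omega(y)=\prod_{j=1}^r(y-z_j)^2=\sum_k\omega_ky^k,\qquad \langle\omega,u\rangle=\sum_k\omega_ku_k,$$
$$h(s)=\langle\omega,P_s\chi\rangle,\qquad g(s)=\frac{h(s)-h(0)}s,\qquad g(0)=h'(0).$$
Then $\langle\omega,e(y)\rangle=\omega(y)$, so $h(0)=\omega(-1)>0$.

If $R$ is regular at $\phi^\star$, then $R(\mu)$ is positive for $\mu$ near $\phi^\star$. By (3.1), $\overline{R(\mu)}$ is then simply its normalization. Let $\Pi$ be the derivative of $\mu\mapsto\overline{R(\mu)}$ at $\phi^\star$. The linearization of Algorithm 1 is $\mathcal J=\Pi P_{\delta t}$, acting on tensors of mass zero.

**Lemma 5.** *The density (4.6) has ranks at most $c+1$ and is $\sigma$-conditioned for some $\sigma>0$ independent of $d$. For every estimator of order $m$ that is regular at $\phi^\star$, the spectral radius of $\mathcal J$ is at least*
$$1+\frac{\delta t}{m}\left(\operatorname{tr}\mathcal L|_{\mathcal X}-\frac{g(\delta t)}{h(0)}\right). \tag{4.7}$$

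*Proof.* Cuts with $k\ge d_0$ have rank one. For $k<d_0$, exchangeability and (4.6) bound the rank by $r_k=\min(k,d_0-k,c)+1$.

Take $i=\min(c,k)$ spins of $\pi$ on the left of the cut and $i'=\min(c,d_0-k)$ on the right. Their marginal matrix is proportional to
$$\sum_j\alpha_j(1+z_j)^{d_0-i-i'}\,(1,z_j)^{\otimes i}\big((1,z_j)^{\otimes i'}\big)^\top .$$
The two Vandermonde factors have ranks $i+1$ and $i'+1$, and at least one of these equals $r$. The matrix therefore has rank $r_k$, and (2.2) proves the first claim.

The $2r$ tensors $e(z_j),e'(z_j)$ are linearly independent, so they span the kernel of $\langle\omega,\cdot\rangle$ in $\mathcal X$. Each element of this kernel with mass zero is the velocity of a curve of densities of the form (4.6). By regularity, $\Pi$ fixes it. On the other hand, $\Pi\chi=0$ because $R$ has order $m$. Whatever the estimator, it follows that
$$\Pi u=u-\frac{\langle\omega,u\rangle}{h(0)}\chi\qquad(u\in\mathcal X_0).$$

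Thus $\mathcal J$ preserves $\mathcal X_0$ and has rank at most $d_0-1=m$ there. The eigenvalues of $\mathcal L$ are real and $e^x\ge1+x$, so
$$\operatorname{tr}\mathcal J|_{\mathcal X_0}=\operatorname{tr}P_{\delta t}|_{\mathcal X_0}-\frac{h(\delta t)}{h(0)}\ge m+\delta t\left(\operatorname{tr}\mathcal L|_{\mathcal X}-\frac{g(\delta t)}{h(0)}\right).$$
Dividing by $m$ gives (4.7). ∎

**Lemma 6.** *Under Assumption 1, for every $\tau_0>0$ there is a density (4.6) for which (4.7) exceeds one at all $0<\delta t\le\tau_0$. It can be chosen with $\kappa$ and $1/\gamma$ bounded in terms of $c$ and $\psi$ only.*

*Proof.* Choose $z=z_1>1$ with $\lambda'(z)\ne0$, and distinct $z_2,\dots,z_{r-1}>z$. We begin with the degenerate parameters
$$z_r=-1,\qquad \alpha_1=1,\qquad \alpha_r=a,\qquad \alpha_j=0\ \text{ otherwise},$$
so that $\pi_k\propto z^k+a(-1)^k$. Denote the generator and the function $h$ by $\mathcal L_a$ and $h_a$. The polynomial $\omega$ does not depend on $a$, and $h_a(0)=0$.

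The flux of $\chi$ along an edge from $k$ ones to $k+1$ ones is
$$(-1)^k\lambda(\pi_{k+1}/\pi_k)=(-1)^k\lambda(z)-a(1+z)\lambda'(z)z^{-k}+O(a^2). \tag{4.8}$$
Let $b(p)=(1-p,p)^{\otimes d_0}$ and $p_0=1/(1+z)$. Summing the fluxes over the $d_0$ directions gives
$$\mathcal L_0\chi=-d_0\lambda(z)\chi,\qquad \partial_a\mathcal L_a|_{a=0}\,\chi=-C\lambda'(z)\,b'(p_0),$$
where $C=(1+z)(1+1/z)^{d_0-1}$. In particular $h_0\equiv0$.

Under $\mathcal L_0$ the spins are independent. With $p_\infty=z/(1+z)$, this gives
$$e^{s\mathcal L_0}b'(p_0)=e^{-\lambda(z)s}b'(p(s)),\qquad p(s)=p_\infty-e^{-\lambda(z)s}(p_\infty-p_0)<p_\infty .$$
Moreover,
$$F(p):=\langle\omega,b(p)\rangle=\prod_{j<r}\big((1+z_j)p-z_j\big)^2 .$$
All roots of $F$ are at least $p_\infty$, so $F'(p(s))<0$. Duhamel's formula yields
$$\partial_ah_a(s)|_{a=0}=-C\lambda'(z)\int_0^se^{-d_0\lambda(z)(s-s')-\lambda(z)s'}F'(p(s'))\,ds' .$$

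Hence $\partial_ag(s)|_{a=0}$ is nonzero, with the sign of $\lambda'(z)$, on all of $[0,\tau_0]$, including $s=0$. The function $g$ is jointly smooth in $s$ and the parameters. Fix a small $a$ of sign opposite to $\lambda'(z)$. Then $g\le-2g_0$ on $[0,\tau_0]$ for some $g_0>0$.

The bound $g\le-g_0$ persists when $\alpha_2,\dots,\alpha_{r-1}$ are made small and nonzero and $z_r$ is moved slightly away from $-1$. As $z_r\to-1$, we have $h(0)\downarrow0$, while $\operatorname{tr}\mathcal L|_{\mathcal X}$ stays bounded. So the bracket in (4.7) is positive throughout $[0,\tau_0]$ when $z_r\ne-1$ is close enough to $-1$.

Finally, $\pi$ can be taken arbitrarily close to the fixed product density proportional to $e(z)$. The bounds on $\kappa$ and $\gamma$ follow by continuity, since each additional spin has gap $2\psi(1)$. ∎

## 5. Convergence Analysis

### 5.1. Convergence above the threshold

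The usual $L^2$ estimate leads to the constant $\frac12$. To reach $\frac14$, we work in $L^{1+\eta}$. The tool is the classical Stroock–Varopoulos inequality (see [3, 7]), and we claim no novelty for the next lemma.

**Lemma 7.** *For $0<\eta\le1$ and every density $u$,*
$$\|P_su-\phi^\star\|_1^2\le\frac2\eta\exp\Big(\eta\mathcal H-\frac{4\eta\gamma s}{1+\eta}\Big).$$

*Proof.* Put $p=1+\eta$, $f=P_su/\phi^\star$ and $\Phi(s)=\mathbb E_{\phi^\star}f^p$. For $a,b\ge0$, the Cauchy–Schwarz inequality applied to $\int_b^ay^{p/2-1}dy$ gives
$$(a-b)(a^\eta-b^\eta)\ge\frac{4\eta}{p^2}(a^{p/2}-b^{p/2})^2 .$$
Since $\mathbb E_{\phi^\star}f^{p/2}\le1$, we obtain
$$\Phi'=-p\,\mathcal E(f,f^\eta)\le-\frac{4\eta}p\mathcal E(f^{p/2},f^{p/2})\le-\frac{4\eta\gamma}p(\Phi-1).$$
Initially $\Phi(0)\le e^{\eta\mathcal H}$. Also $f^p\ge f+\eta f\log f$, so Pinsker's inequality gives $\Phi(s)-1\ge\frac\eta2\|P_su-\phi^\star\|_1^2$. ∎

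**Theorem 1.** *Let $R$ be $\Lambda$-stable at a density $v$ with $\|v-\phi^\star\|_1\le\epsilon_1$. Let $\epsilon_2$ be as in (3.3), and assume $\epsilon_1,\epsilon_2\le1/(4\Lambda)$. Suppose that, for some $0<\eta\le1$,*
$$\gamma\delta t\ge\frac{1+\eta}4\Big(\mathcal H+\frac1\eta\log\frac{512\Lambda^2}\eta\Big). \tag{5.1}$$
*Then, for any initial density $u_0$, with probability at least $1-\xi$,*
$$\|u_t-\phi^\star\|_1\le2^{-t}\|u_0-\phi^\star\|_1+2\Lambda(2\epsilon_1+\epsilon_2)\qquad\text{for all }t\le T .$$

*Proof.* By Lemma 7, $P_{\delta t}$ maps every density to within $1/(16\Lambda)$ of $\phi^\star$. The tensor $\bar u_t-\phi^\star$ is $\frac12\|\bar u_t-\phi^\star\|_1$ times a difference of two densities. On the event (3.3), it follows that
$$\|\hat\phi_{t+1}-v\|_{(m)}\le\frac{\|\bar u_t-\phi^\star\|_1}{16\Lambda}+\epsilon_1+\epsilon_2\le\frac1\Lambda .$$
Stability and (3.2) give
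$$\|u_{t+1}-\phi^\star\|_1\le\tfrac12\|u_t-\phi^\star\|_1+\Lambda(2\epsilon_1+\epsilon_2),$$
and the claim follows by induction. ∎

For sketching with fixed $n,c,\sigma$, Lemma 1 gives $\log\Lambda=O(\log d)$, whereas $\mathcal H\ge d\log n$. Letting $\eta$ tend to zero slowly turns (5.1) into $\gamma\delta t\ge(\frac14+o(1))\mathcal H$. The required $N$ is polynomial in $d$ and the inverse accuracy, and logarithmic in $T/\xi$.

### 5.2. A trap below the threshold

Lemma 4 makes $w$ an approximate fixed point. To show that it withstands sampling noise, we use the low-rank constraint: a low-rank tensor near $w$ puts only quadratically small mass outside $U$.

**Lemma 8.** *Suppose that the ranks of $u$ are at most those of $w$ and that $\|u-w\|_1\le\epsilon\le\frac18$. For $k\ge1$, the mass of $|\tilde u|$ on states with exactly $k$ blocks outside $V$ is at most $4\epsilon(8\epsilon)^{k-1}/k!$. In particular, $\bar u(U^c)\le32\epsilon^2$.*

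*Proof.* The ranks between blocks are one, so $|\tilde u|$ is a product of nonnegative block factors. By (3.2), it lies within $4\epsilon$ of $w$. Its mass $a$ on $V^K$ is therefore at least $\frac12$.

Let $s_b$ be the mass of the $b$-th factor on $V^c$ divided by its mass on $V$, and put $s=\sum_bs_b$. The mass in question is at most $as^k/k!$, with equality for $k=1$. Since $w$ vanishes outside $V^K$, we have $as\le4\epsilon$, and hence $s\le8\epsilon$. This proves the first claim. Summing over $k\ge2$ and using (3.1) proves the second. ∎

**Theorem 2.** *Fix $c\ge1$ and $0<\eta<\frac14$. There are constants $\sigma,\beta>0$ such that, for all large $d$ divisible by a constant depending on $c$, there exist a reversible chain on $\{\pm1\}^d$ and a density $w$ with the following properties.*

*Both $\phi^\star$ and $w$ have ranks at most two and are $\sigma$-conditioned. Moreover, $\mathcal H=\Theta(d)$ and $\log\kappa\ge(1-\eta)\mathcal H$. Suppose that*

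- *the step satisfies $1/d\le\gamma\delta t\le(\frac14-\eta)\mathcal H$;*
- *the estimator has order $2c+1$ and is $\Lambda$-stable at $w$, with $\Lambda\le e^{\beta d}$;*
- *$N$ is large enough that $\epsilon_2\le1/(600\Lambda^2)$;*
- *$u_0$ is a density supported in the support of $w$, such as $w$ itself or a point mass.*

*Then, with probability at least $1-\xi$, for all $1\le t\le T$,*
$$\|u_t-w\|_1\le\frac1{200\Lambda},\qquad \|u_t-\phi^\star\|_1\ge1.99,\qquad \|u_t-\phi^\star\|_F\ge0.99\,\|\phi^\star\|_F .$$

*Proof.* Use the construction of Section 4.1. The properties of $\phi^\star$ and $w$ follow from Lemma 3.

Work on the event (3.3), and put $\epsilon=1/(200\Lambda)$. Suppose that $\bar u_t(U^c)\le32\epsilon^2$, as is true for $t=0$. For large $d$, Lemma 4 gives
$$\|\hat\phi_{t+1}-w\|_{(m)}\le64\epsilon^2+2e^{-3\beta d}+\epsilon_2\le\frac3{600\Lambda^2}.$$
By stability, $\|u_{t+1}-w\|_1\le\epsilon$, and the ranks of $u_{t+1}$ are at most those of $w$. Lemma 8 gives $\bar u_{t+1}(U^c)\le32\epsilon^2$, which closes the induction.

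The second inequality follows from the first, because $w(V^K)=1$ and $\phi^\star(V^K)\le4^{-K}$.

For the third, let $E$ be the event that at least half of the blocks lie outside $V$. By Lemma 8,
$$\|u_t1_E\|_F\le\|u_t1_E\|_1=O(1/\lceil K/2\rceil!)=o(2^{-d/2})=o(\|\phi^\star\|_F).$$
Under the density proportional to $(\phi^\star)^2$, the blocks are independent. Each lies in $V$ with probability at most $\frac14$, because $t_J\le\frac12$ and $\sum Q^2\chi>0$. Hence $\|\phi^\star1_E\|_F=(1-o(1))\|\phi^\star\|_F$. Restricting $u_t-\phi^\star$ to $E$ finishes the proof. ∎

**Remark 2.** By Lemma 1, sketching is stable at both $\phi^\star$ and $w$ with $\Lambda=O(d^{4c+1})$. On this one example, for large $d$ and polynomial $N$, it converges when $\gamma\delta t\ge(\frac14+\eta)\mathcal H$ and is trapped when $1/d\le\gamma\delta t\le(\frac14-\eta)\mathcal H$.

The usual diagnostics do not reveal the trap. Successive iterates nearly agree, and the sketches are numerically of rank at most two. The guaranteed duration $T$ of the trap grows exponentially in $N/\Lambda^4$.

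**Remark 3.** Rank one behaves differently. Suppose that $\phi^\star$ is a product density and that $R$ returns the product of the one-site marginals. Then $R$ does not increase the relative entropy to $\phi^\star$, while the positive kernel $P_{\delta t}$ strictly contracts it. Without sampling noise, this iteration converges for every $\delta t>0$.

### 5.3. Instability of the exact equilibrium

It remains to show that sampling noise excites the unstable modes found in Section 4.2. The argument follows the familiar pattern of escape from unstable points in stochastic approximation [11, 15].

**Theorem 3.** *Let $\psi$ satisfy Assumption 1, and fix $c\ge1$ and $\tau_0>0$. For every $d\ge2c+2$, there is a positive density $\phi^\star$ on $\{0,1\}^d$ with ranks at most $c+1$ such that:*

- *it is $\sigma$-conditioned, with $\sigma$ depending only on $c,\psi,\tau_0$;*
- *$\kappa$ and $1/\gamma$ are bounded in terms of $c$ and $\psi$;*
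- *for every $0<\delta t\le\tau_0$ and every estimator of order $2c+1$ that is regular at $\phi^\star$, Algorithm 1 for the single-spin dynamics, started at $u_0=\phi^\star$, satisfies*
$$\lim_{N\to\infty}\Pr\Big(\max_{t\le C\log N}\|u_t-\phi^\star\|_1>\epsilon_0\Big)=1 .$$

*The constants $C,\epsilon_0>0$ may depend on $d$, $\delta t$, the example and the estimator, but not on $N$.*

*Proof.* Take the density of Lemma 6. By Lemma 5, $\mathcal J$ has spectral radius greater than one.

Choose $1<\mu_1<\mu_2$ below the spectral radius, so that no eigenvalue has modulus in $[\mu_1,\mu_2]$. Split the space $W$ of tensors of mass zero into invariant subspaces $W^+\oplus W^-$. Choose norms with $|\mathcal Jx|\ge\mu_2|x|$ on $W^+$ and $|\mathcal Jx|\le\mu_1|x|$ on $W^-$. Put
$$|x|=|x^+|+|x^-|,\qquad \Psi(x)=|x^+|-|x^-|,\qquad \mu_*=\tfrac12(\mu_1+\mu_2).$$
Then $\Psi$ is $1$-Lipschitz, and $\Psi(\mathcal Jx)\ge\mu_*\Psi(x)+\frac12(\mu_2-\mu_1)|x|$.

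Write $X_t=\bar u_t-\phi^\star$ and $\zeta_t=\hat\phi_t-\phi_t$. The map $\mu\mapsto\overline{R(\mu)}$ is bounded and is differentiable at $\phi^\star$. So there are $\epsilon_*,C_1>0$ such that $|X_t|\le\epsilon_*$ implies
$$|X_{t+1}-\mathcal JX_t|\le\tfrac12(\mu_2-\mu_1)|X_t|+C_1|\zeta_{t+1}| .$$
In that case,
$$\Psi(X_{t+1})\ge\mu_*\Psi(X_t)-C_1|\zeta_{t+1}|. \tag{5.2}$$

For fixed $t$, the multinomial central limit theorem and induction give
$$\sqrt N\,X_t\ \Rightarrow\ Y_t=\sum_{i=1}^t\mathcal J^{t-i}\Pi Z_i .$$
Here the $Z_i$ are independent centered Gaussians with covariance $\operatorname{diag}\phi^\star-\phi^\star\phi^{\star\top}$, which is nondegenerate on $W$.

Since $W^+=\mathcal JW^+\subseteq\Pi W$, the Gaussian $(\Pi Z_1)^+$ is nondegenerate on $W^+$. The vector $(\mathcal J|_{W^+})^{1-t}Y_t^+$ is this Gaussian plus an independent term, so its density is bounded uniformly in $t$. Thus $\Pr(|Y_t^+|\le\mu_*^t)\to0$. Also $\mathbb E|Y_t^-|=O(\mu_1^t)$. Therefore $\Psi(Y_t)\to\infty$ in probability.

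Fix a large $K_0$, and choose $t_0$ with $\Pr(\Psi(Y_{t_0})>2K_0)>1-1/K_0$. We have $\mathbb E|\zeta_t|=O(N^{-1/2})$ uniformly in $t$. By Markov's inequality, for large $N$ the two bounds
$$\Psi(X_{t_0})>\frac{2K_0}{\sqrt N},\qquad C_1\sum_{j\ge1}\mu_*^{-j}|\zeta_{t_0+j}|\le\frac{K_0}{\sqrt N}$$
hold together with probability $1-O(1/K_0)$.

On this event, (5.2) gives $\Psi(X_{t_0+i})\ge\mu_*^iK_0/\sqrt N$ until $|X_t|$ first exceeds $\epsilon_*$. For large $N$, this must happen by time $\log N/\log\mu_*$. By (3.2), $\|u_t-\phi^\star\|_1\ge\|X_t\|_1/8$. Letting $N\to\infty$ and then $K_0\to\infty$ completes the proof. ∎

**Remark 4.** For these examples and large $N$, staying accurate for $T$ steps requires $N\ge e^{T/C}$, in contrast to the logarithmic dependence on $T$ in [6] and in Theorem 1. Since $\tau_0$ is arbitrary while $\kappa$ and $1/\gamma$ stay bounded, condition (1.1) alone does not ensure stability. For the same reason, a term involving the conditioning, such as $\log\Lambda$ in (5.1), cannot be omitted.

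## 6. An Explicit Example

Take $d=4$, $c=1$ and the Metropolis rule. Give each configuration with $k$ ones the weight
$$(\pi_0,\dots,\pi_4)\propto(1,\,1,\,4,\,7,\,19).$$
These weights satisfy $\pi_{k+2}=\pi_{k+1}+3\pi_k$ and are not geometric. So $\pi$ has the form (4.6) with $z_{1,2}=(1\pm\sqrt{13})/2$, and it has rank two. Here
$$\omega(y)=(y^2-y-3)^2=9+6y-5y^2-2y^3+y^4,\qquad h(0)=\omega(-1)=1 .$$

By the left side of (4.8), the fluxes of $\chi$ are $2,-\frac54,\frac{11}7,-\frac{26}{19}$. Hence
$$\mathcal L\chi=\Big(-8,\ \frac{23}4,\ -\frac{79}{14},\ \frac{809}{133},\ -\frac{104}{19}\Big),\qquad g(0)=\langle\omega,\mathcal L\chi\rangle=-\frac{3581}{133}.$$
The exit rates from the five levels are $4,4,\frac52,\frac{19}7,\frac{28}{19}$, so $\operatorname{tr}\mathcal L|_{\mathcal X}=-\frac{3907}{266}$. As $\delta t\to0$, the bracket in (4.7) tends to
$$\frac{3581}{133}-\frac{3907}{266}=\frac{465}{38}>12 .$$

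For all sufficiently small $\delta t$, every regular estimator of order three therefore has an error mode that is amplified by at least $1+4\delta t$ per step. The escape statement of Theorem 3 holds for these steps.

## 7. Conclusion

For reversible continuous-time chains with low-rank equilibria and uniformly nondegenerate sketches, the worst-case time step of the combined Monte Carlo and sketching method is $(\frac14+o(1))\mathcal H/\gamma$. The obstruction arises when a tensor reconstructed from low-order marginals is fed back into the dynamics. It persists with an exactly representable equilibrium, any fixed cluster size, and arbitrarily many samples.

Two questions remain open. The example attaining $\frac14$ has nonlocal jumps, and we do not determine the threshold for finite-range dynamics. Our local examples also do not cover the heat-bath rule or Langevin diffusion in continuous space.
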